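\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\imp}{\supset}
\newcommand{\bx}[1]{[#1]}
\newcommand{\di}[1]{\langle #1\rangle}
\newcommand{\cx}{\overline{x}}
\newcommand{\axs}{\mathcal{A}}
\newcommand{\ikma}{\mathsf{IK_m}(\Sigma,\axs)}

\begin{document}

\title{A Short Completeness Proof for Intuitionistic Grammar Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Lyon's theorem that intuitionistic
grammar logics with converse, extended by any set of seriality and
intuitionistic path axioms, are sound and strongly complete for their
bi-relational models. The completeness proof has a single modal construction.
Applied to a character or to its converse, it yields both confluence
conditions, seriality, and both modal cases of the truth lemma.
\end{abstract}

\section{Introduction}\label{sec:intro}

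The \emph{grammar logics} of Fari\~nas del Cerro and Penttonen~\cite{CerPen88}
have one modality for each character of an alphabet, and axioms that mirror the
productions of a grammar. In the version with converse~\cite{DemNiv05}, every
character has a partner that traverses the same accessibility relation
backwards.

Over an intuitionistic base, box and diamond are no longer interdefinable, and
a model must coordinate its accessibility relation with the intuitionistic
order. The \emph{intuitionistic modal logics} of Fischer Servi~\cite{Ser84},
Plotkin and Stirling~\cite{PloSti86}, and Simpson~\cite{Sim94} do this by means
of two confluence conditions, (F1) and (F2) below. Ewald~\cite{Ewa86} treated
the corresponding tense logic. Lyon~\cite{Lyo21} brought these lines of work
together in \emph{intuitionistic grammar logics} and proved them sound and
strongly complete. His is the only proof that we know for the whole class, and
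later proof-theoretic work refers back to it~\cite[Thm.~2.11]{Lyo25}.

The difficulty in that proof lies in four existence statements about the
canonical model: a true diamond has a witness, a false box has a
counterexample, (F1) holds, and (F2) holds. They are treated separately
in~\cite[Lem.~3--5]{Lyo21}, and for each of them the reader is sent to Ewald's
paper. We obtain all four from one construction, Lem.~\ref{lem:succ}, whose
proof takes a few lines. Two observations make this possible.
\begin{enumerate}
\item If a theory $u$ is maximal subject to $\di{x}A\in w$ for all $A\in u$,
where $w$ is a prime theory, then $u$ is already a canonical $x$-successor of
$w$. The condition on boxes need not be built into the construction. It follows
afterwards from one instance of an axiom.
\item The world above $w$ that is needed to refute a box $\bx{x}A$, or to
verify (F1), can be found as a \emph{successor for the converse character}
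$\cx$. Neither task requires a construction of its own.
\end{enumerate}
Consequently, there are no saturated pairs and no consistency arguments that
move finite conjunctions or disjunctions through modalities. Three of the nine
modal axioms are never invoked for completeness. One of them is
$(\di{x}A\imp\bx{x}B)\imp\bx{x}(A\imp B)$, on which the proof of (F1)
in~\cite{Lyo21} depends.

Our contribution is this reduction; neither the theorem nor the tools are new.
The canonical relation is the usual one~\cite{Ewa86,Sim94,Lyo21}, and we handle
theories as Balbiani, Gao, Gencer, and Olivetti do~\cite[Def.~6]{BGGO}.
Lem.~\ref{lem:lind} is the standard prime filter argument, with maximality kept
in the conclusion. Statements of the same shape as Lem.~\ref{lem:succ} are
familiar from positive modal logic (cf.~\cite{Dun95,CelJan97}). For Ewald's
logic, which is the case of one pair of characters and no extra axioms, there
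are also algebraic treatments by Dzik, J\"arvinen, and Kondo~\cite{DJK14} and
by Figallo and Pelaitay~\cite{FigPel14}. The former is the closest to ours in
spirit. Lem.~\ref{lem:conv} expresses the Galois connection studied there, and
our second observation is a semantic counterpart of~\cite[Prop.~2.1]{DJK14},
which derives each of Fischer Servi's two connecting axioms from the other for
the converse modalities. Our argument does without those derivations and
without a passage to algebras.

Sect.~\ref{sec:logics} fixes the logics and their models, Sect.~\ref{sec:sc}
proves soundness and completeness, and Sect.~\ref{sec:conclusion} takes stock
of what the proof uses.

\section{Intuitionistic Grammar Logics}\label{sec:logics}

All notions in this section are those of~\cite{Lyo21}. An \emph{alphabet}
$\Sigma$ is a non-empty countable set with a \emph{converse} operation
$x\mapsto\cx$ such that $\cx\neq x$ and $\overline{\cx}=x$. Formulae are
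generated by
\[
A ::= p \mid \bot \mid A\lor A \mid A\land A \mid A\imp A
      \mid \di{x}A \mid \bx{x}A ,
\]
where $x\in\Sigma$ and $p$ belongs to a denumerable set $\Phi$ of atoms. We
abbreviate $(A\imp B)\land(B\imp A)$ by $A\equiv B$.

\begin{definition}[Bi-relational $\Sigma$-Model]
A \emph{bi-relational $\Sigma$-model} consists of a non-empty set $W$, a
preorder $\leq$ on $W$, a map $V\colon W\to 2^{\Phi}$ with
$V(w)\subseteq V(u)$ whenever $w\leq u$, and relations
$R_x\subseteq W\times W$ for $x\in\Sigma$, subject to the following conditions.
\begin{description}
\item[(F1)] If $wR_xv\leq v'$, then $w\leq w'R_xv'$ for some $w'$.
\item[(F2)] If $w\leq w'$ and $wR_xv$, then $w'R_xv'$ for some $v'\geq v$.
\item[(F3)] $wR_xu$ iff $uR_{\cx}w$.
\end{description}
\end{definition}

\begin{definition}[Semantic Clauses]
In a given model, $w\Vdash p$ iff $p\in V(w)$, no world satisfies $\bot$, and
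$\land$ and $\lor$ are evaluated classically at each world. Further:
\begin{itemize}
\item $w\Vdash A\imp B$ iff every $u\geq w$ that satisfies $A$ satisfies $B$;
\item $w\Vdash\di{x}A$ iff $v\Vdash A$ for some $v$ with $wR_xv$;
\item $w\Vdash\bx{x}A$ iff $v\Vdash A$ whenever $w\leq w'R_xv$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:persist}
If $w\Vdash A$ and $w\leq u$, then $u\Vdash A$.
\end{lemma}

\begin{proof}
Use induction on $A$. Atoms are covered by the condition on $V$, implications
and boxes by the transitivity of $\leq$, and diamonds by (F2) and the induction
hypothesis. The other cases are immediate.\qed
\end{proof}

\begin{definition}[Axiomatization]
The base calculus has modus ponens, the rule \emph{(nec)} that infers
$\bx{x}A$ from $A$, and the following schemes, for all $x\in\Sigma$.
\begin{description}
\item[A0] The axioms of intuitionistic propositional logic
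\item[A1] $\bx{x}(A\imp B)\imp(\bx{x}A\imp\bx{x}B)$
\item[A2] $\bx{x}(A\land B)\equiv(\bx{x}A\land\bx{x}B)$
\item[A3] $\di{x}(A\lor B)\equiv(\di{x}A\lor\di{x}B)$
\item[A4] $\bx{x}(A\imp B)\imp(\di{x}A\imp\di{x}B)$
\item[A5] $(\bx{x}A\land\di{x}B)\imp\di{x}(A\land B)$
\item[A6] $\di{x}\bot\imp\bot$
\item[A7] $(A\imp\bx{x}\di{\cx}A)\land(\di{x}\bx{\cx}A\imp A)$
\item[A8] $(\di{x}A\imp\bx{x}B)\imp\bx{x}(A\imp B)$
\item[A9] $\di{x}(A\imp B)\imp(\bx{x}A\imp\di{x}B)$
\end{description}
\end{definition}

Two kinds of scheme may be added, each with a related frame condition. The
\emph{seriality axiom} $\bx{x}A\imp\di{x}A$ is related to the condition that
every world has an $R_x$-successor. The \emph{intuitionistic path axiom}
\[
(\di{x_1}\cdots\di{x_n}A\imp\di{x}A)\land
(\bx{x}A\imp\bx{x_1}\cdots\bx{x_n}A)
\]
is related to the condition that $w_0R_{x_1}w_1\cdots R_{x_n}w_n$ implies
$w_0R_xw_n$. Here $n\geq0$, and for $n=0$ the condition says that $R_x$ is
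reflexive.

\begin{definition}[Extensions]
Let $\axs$ be any set of seriality and intuitionistic path axioms. The logic
$\ikma$ is the set of \emph{theorems} of the base calculus extended by $\axs$.
For a set $\Gamma$ of formulae, $\Gamma\vdash A$ means that
$(B_1\land\dots\land B_k)\imp A$ is a theorem for some
$B_1,\dots,B_k\in\Gamma$, where the empty conjunction is $\bot\imp\bot$.

A \emph{$(\Sigma,\axs)$-model} is a bi-relational $\Sigma$-model that meets the
conditions related to the members of $\axs$. We write $\Gamma\Vdash A$ if, in
every such model, each world that satisfies all of $\Gamma$ satisfies $A$.
\end{definition}

\section{Soundness and Completeness}\label{sec:sc}

Fix $\Sigma$ and $\axs$. Both may be infinite, as may the set $\Gamma$ of
premises. We begin with the routine direction.

\begin{theorem}[Soundness]\label{thm:sound}
If $\Gamma\vdash A$, then $\Gamma\Vdash A$.
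\end{theorem}

\begin{proof}
It is enough to show that theorems hold at all worlds of every
$(\Sigma,\axs)$-model. Both rules preserve this property. To verify an axiom
$B\imp C$, we check that each world satisfying $B$ satisfies $C$. For
$B\imp(C\imp D)$, Lem.~\ref{lem:persist} lets us assume $B$ and $C$ at one
world and check $D$ there. Note that $w\Vdash\bx{x}B$ and $wR_xv$ imply
$v\Vdash B$.

By Lem.~\ref{lem:persist}, A0 holds as in any intuitionistic Kripke model. The
schemes A1, A2, A3, and A6 are immediate from the semantic clauses. In A4, A5,
and A9, a witness for the assumed diamond is also a witness for the required
one. For a seriality axiom, any successor is a witness.

For A7, if $w\Vdash A$ and $w\leq w'R_xv$, then $w'\Vdash A$ and $vR_{\cx}w'$,
so $v\Vdash\di{\cx}A$. Also, if $wR_xv$ and $v\Vdash\bx{\cx}A$, then
$vR_{\cx}w$, so $w\Vdash A$.

For A8, let $w\Vdash\di{x}A\imp\bx{x}B$ and $w\leq w'R_xv\leq v'$ with
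$v'\Vdash A$. By (F1), $w'\leq w''R_xv'$ for some $w''$. Then $w''$ satisfies
$\di{x}A$, hence $\bx{x}B$, and so $v'\Vdash B$.

The first conjunct of a path axiom follows directly from its frame condition,
as does the second when $n=0$. For $n\geq1$, let $w\Vdash\bx{x}A$. We need
$v_n\Vdash A$ for every chain
\[
w\leq u_1R_{x_1}v_1\leq u_2R_{x_2}v_2\leq\dots\leq u_nR_{x_n}v_n .
\]
Using (F1) and transitivity from right to left, move all the $\leq$-steps to
the front. This gives $w\leq w_0R_{x_1}w_1\cdots R_{x_n}w_n=v_n$. Hence
$w_0R_xv_n$, and $v_n\Vdash A$.\qed
\end{proof}

We turn to completeness.

\begin{definition}[Theory]
A \emph{theory} is a set of formulae that contains all theorems and is closed
under modus ponens. It is \emph{prime} if it omits $\bot$ and contains a
disjunct of each disjunction that it contains. For a theory $t$, put
\begin{gather*}
t+A:=\{B\mid A\imp B\in t\},\\
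\bx{x}^{-1}t:=\{B\mid\bx{x}B\in t\},\qquad
\di{x}^{-1}t:=\{B\mid\di{x}B\in t\}.
\end{gather*}
\end{definition}

By A0, the set $t+A$ is a theory that includes $t\cup\{A\}$. By (nec) and A1,
the set $\bx{x}^{-1}t$ is a theory.

\begin{lemma}\label{lem:lind}
Let $t$ be a theory.
\begin{enumerate}
\item[(a)] Let $I$ be a set of formulae that contains $\bot$, is closed under
$\lor$, and is disjoint from $t$. Then there is a prime theory $u\supseteq t$,
disjoint from $I$, such that
\begin{equation}\label{eq:max}
\text{for each $B\notin u$ there is a $D\in I$ with $B\imp D\in u$.}\tag{$*$}
\end{equation}
\item[(b)] If $A\notin t$, then some prime theory includes $t$ and omits $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Zorn's lemma, take $u$ maximal among the theories that include $t$ and
are disjoint from $I$. Then $\bot\notin u$. If $B\notin u$, the strictly larger
theory $u+B$ meets $I$, which is~\eqref{eq:max}. If $B_1,B_2\notin u$, choose
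$D_i\in I$ with $B_i\imp D_i\in u$. Then
$(B_1\lor B_2)\imp(D_1\lor D_2)\in u$ and $D_1\lor D_2\in I$, so
$B_1\lor B_2\notin u$.

(b) Apply (a) to $I:=\{D\mid D\imp A\text{ is a theorem}\}$.\qed
\end{proof}

\begin{definition}[Canonical Model]
The worlds of the \emph{canonical model} $M^C$ are the prime theories, ordered
by inclusion. We set $V(w):=w\cap\Phi$ and
\[
wR_xu\quad\text{iff}\quad \bx{x}^{-1}w\subseteq u\subseteq\di{x}^{-1}w .
\]
\end{definition}

\begin{lemma}[Converse Lemma]\label{lem:conv}
For prime theories $w$ and $u$, we have $\bx{x}^{-1}w\subseteq u$ iff
$w\subseteq\di{\cx}^{-1}u$. Consequently, $wR_xu$ iff $uR_{\cx}w$.
\end{lemma}

\begin{proof}
Assume the first inclusion. If $A\in w$, then $\bx{x}\di{\cx}A\in w$ by A7, so
$\di{\cx}A\in u$. Now assume the second. If $\bx{x}A\in w$, then
$\di{\cx}\bx{x}A\in u$, so $A\in u$ by A7 for $\cx$. For the last claim, apply
this equivalence to $(x,w,u)$ and to $(\cx,u,w)$.\qed
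\end{proof}

The next lemma is the only modal construction in the proof.

\begin{lemma}[Successor Lemma]\label{lem:succ}
Let $w$ be a prime theory and let $t\subseteq\di{x}^{-1}w$ be a theory. Then
$wR_xu$ for some prime theory $u\supseteq t$.
\end{lemma}

\begin{proof}
Let $I:=\{D\mid\di{x}D\notin w\}$. As $w$ is prime, $I$ contains $\bot$ by A6
and is closed under $\lor$ by A3. Lem.~\ref{lem:lind}(a) gives a prime theory
$u$ that satisfies $t\subseteq u\subseteq\di{x}^{-1}w$ and~\eqref{eq:max}.

It remains to show $\bx{x}^{-1}w\subseteq u$. Let $B\notin u$, and take
$D\in I$ with $B\imp D\in u$. Then $\di{x}(B\imp D)\in w$, so
$\bx{x}B\imp\di{x}D\in w$ by A9. Since $\di{x}D\notin w$, it follows that
$\bx{x}B\notin w$.\qed
\end{proof}

\begin{lemma}\label{lem:model}
$M^C$ is a $(\Sigma,\axs)$-model.
\end{lemma}

\begin{proof}
A single world with all relations reflexive forms a $(\Sigma,\axs)$-model, so
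$\bot$ is not a theorem by Thm.~\ref{thm:sound}. Thus prime theories exist by
Lem.~\ref{lem:lind}(b). Inclusion is a preorder, $V$ is monotone, and (F3) is
part of Lem.~\ref{lem:conv}.

\smallskip\noindent\emph{(F2).} If $w\subseteq w'$ and $wR_xv$, then
$v\subseteq\di{x}^{-1}w\subseteq\di{x}^{-1}w'$. Apply Lem.~\ref{lem:succ} at
$w'$ with $t:=v$.

\smallskip\noindent\emph{(F1).} Given (F3), this is (F2) for $\cx$.

\smallskip\noindent\emph{Seriality.} The seriality axiom for $x$ gives
$\bx{x}^{-1}w\subseteq\di{x}^{-1}w$. Apply Lem.~\ref{lem:succ} with
$t:=\bx{x}^{-1}w$.

\smallskip\noindent\emph{Paths.} Let $w_0R_{x_1}w_1\cdots R_{x_n}w_n$ with
$n\geq0$, and let $\axs$ contain the path axiom for $x_1,\dots,x_n$ and $x$. If
$\bx{x}A\in w_0$, then $\bx{x_1}\cdots\bx{x_n}A\in w_0$ by the axiom, and
following the path forwards gives $A\in w_n$. If $A\in w_n$, then following it
backwards gives $\di{x_1}\cdots\di{x_n}A\in w_0$, and $\di{x}A\in w_0$ by the
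axiom. Thus $w_0R_xw_n$.\qed
\end{proof}

\begin{lemma}[Truth Lemma]\label{lem:truth}
For every world $w$ of $M^C$, we have $w\Vdash A$ iff $A\in w$.
\end{lemma}

\begin{proof}
We use induction on $A$. The cases of atoms, $\bot$, $\land$, and $\lor$ follow
from A0 and the definitions. In the others, the induction hypothesis lets us
replace satisfaction of $B$ and $C$ by membership.

\smallskip\noindent\emph{Case $B\imp C$.} If $B\imp C\in w$, then every world
above $w$ that contains $B$ contains $C$. If $B\imp C\notin w$, then
$C\notin w+B$, and Lem.~\ref{lem:lind}(b) gives a world above $w$ that contains
$B$ and omits $C$.

\smallskip\noindent\emph{Case $\di{x}B$.} If $wR_xu$ and $B\in u$, then
$\di{x}B\in w$. Conversely, let $\di{x}B\in w$. The theory $\ikma+B$ consists
of those $C$ for which $B\imp C$ is a theorem, so it is included in
$\di{x}^{-1}w$ by (nec) and A4. Lem.~\ref{lem:succ} extends it to an
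$R_x$-successor of $w$, and this successor contains $B$.

\smallskip\noindent\emph{Case $\bx{x}B$.} If $\bx{x}B\in w$ and
$w\subseteq w'R_xv$, then $B\in v$. If $\bx{x}B\notin w$, then
Lem.~\ref{lem:lind}(b) gives a world $v\supseteq\bx{x}^{-1}w$ that omits $B$.
By Lem.~\ref{lem:conv}, $w\subseteq\di{\cx}^{-1}v$. Now apply
Lem.~\ref{lem:succ} at $v$, with the character $\cx$ and $t:=w$. It gives a
world $w'\supseteq w$ with $vR_{\cx}w'$. Thus $w\subseteq w'R_xv$ and
$B\notin v$.\qed
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
If $\Gamma\Vdash A$, then $\Gamma\vdash A$.
\end{theorem}

\begin{proof}
By A0, the set $\{B\mid\Gamma\vdash B\}$ is a theory that includes $\Gamma$. If
it omits $A$, then Lem.~\ref{lem:lind}(b) extends it to a prime theory $w$ that
omits $A$. By Lem.~\ref{lem:model} and~\ref{lem:truth}, $w$ is a world of a
$(\Sigma,\axs)$-model at which all of $\Gamma$ holds and $A$ fails.\qed
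\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have proved the soundness and strong completeness theorems of~\cite{Lyo21}
for every alphabet and every set of seriality and intuitionistic path axioms.
All the modal existence statements came from the Successor Lemma. Converse
modalities are essential to this economy, since they are what turns (F1) and
the box case into requests for a successor. The argument therefore does not
apply as it stands to intuitionistic modal logics without converse.

The completeness proof never appeals to A2, A5, or A8, so it works verbatim for
the calculus without them. As these schemes are valid, they are derivable from
the others. This recovers semantically, for all the logics considered here,
redundancies that are obtained by formal derivations in~\cite{DJK14} for
Ewald's tense logic.

\end{document}
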